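# AN INTEGRAL TEST FOR CONTROLLED RANDOM WALKS

Claude

*Autonomous unpublished manuscript*

> A random walk on $\mathbb Z^d$ is steered to the origin by accepting or rejecting each of its steps, and $h(x)$ is the least expected time this takes from $x$. For positive non-decreasing $f$, we show that some step distribution achieves $h(x)\le f(\log|x|)$ for all large $x$ if and only if $\int^\infty (\log\log u)/f(u)\,du<\infty$. The same test governs decentralized search in $\mathbb Z^d$ with one long-range link per site, the displacements being i.i.d. On a finite abelian group of order $N\ge16$ and rank $r$, the best step distribution makes $\max h$ of order $\log N\log\log\log N+r\log r$.

*Key words and phrases.* Random walks, dynamic programming, hitting times, integral tests, small worlds.

Let $\mu$ be a probability distribution on a finitely generated abelian group $G$, and let $\xi_1,\xi_2,\dots$ be independent with law $\mu$. At time $t$ a controller standing at $X_{t-1}$ is shown $\xi_t$, and either moves to $X_{t-1}+\xi_t$ or stays put. The aim is to reach $0$. This is the control problem of Kesten and Spitzer [7], for a random walk. We ask how slowly its cost can grow with the starting point when nothing is assumed about $\mu$. Throughout, $C$ denotes absolute constants and $|x|$ is the maximum norm of $x\in\mathbb Z^d$.

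**DEFINITION 1.** A *strategy* is any non-anticipating rule, possibly randomized, for accepting steps. The *value* $h(x)=h_\mu(x)\le\infty$ is the infimum over strategies of the expected time to reach $0$ from $x$. We write $V(T)=\#\{x:h(x)\le T\}$.

When $0$ is accessible from every state, $h$ is finite and satisfies
$$\sum_g\mu(g)\,[h(x)-h(x+g)]^+=1,\qquad x\ne0,\tag{1}$$
and it is optimal to accept exactly the steps that lower $h$ ([7], Theorems 1 and 2). Memory and randomization give no advantage (Strauch [12]).

**REMARK 1.** (a) Mapping the walk and its starting point by a homomorphism cannot increase the value, since the controller can sample preimages of the steps. (b) If $\mu\ge w\mu'$, then $h_\mu\le h_{\mu'}/w$, by thinning. (c) $h(x+y)\le h(x)+h(y)$, by steering first to $y$.

For the random walks solved in [7], Examples 1 and 3, the optimal strategy is greedy: it accepts the steps that reduce the distance to $0$. Dietzfelbinger, Rowe, Wegener and Woelfel [1] optimized $\mu$ for one-sided greedy descent on $\{0,\dots,N\}$, and found the best expected time to be of order $(\log N)^2$. The same order governs greedy routing in Kleinberg's small worlds [8], with the best translation-invariant links on a ring [2] or the best isotropic links in higher dimensions [3]. These lower bounds do not apply to $h$. Indeed, with $\mu$ uniform on the numbers $-2^i\ge -N$, one can collect the binary digits of $x$ in time $O(\log N\log\log N)$. The following test covers all distributions and all strategies, with one distribution serving at all distances.

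**THEOREM 1.** *Let $d\ge1$, and let $f$ be positive and non-decreasing on $[0,\infty)$. There is a random walk on $\mathbb Z^d$ with $h(x)\le f(\log|x|)$ for all sufficiently large $|x|$ if and only if*
$$\int^\infty\frac{\log\log u}{f(u)}\,du<\infty.\tag{2}$$
*If the integral diverges, then for every random walk and every $\varepsilon>0$ there are arbitrarily large $L$ such that fewer than $L^\varepsilon$ points with $0<|x|\le L$ satisfy $h(x)\le f(\log|x|)$.*

The two halves will be deduced from Theorems 2 and 3. The first of these is an inequality shared by all random walks.

**THEOREM 2.** *For every random walk on a finitely generated abelian group,*
$$\sum_{k\ge2}\frac{\log k}{2^k}\,\log V(2^k)\le C.\tag{3}$$

Some assumption on the group is needed: for simple random walk on a free group with two generators, $V$ grows exponentially. We shall use commutativity through a class of comparison functions.

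**DEFINITION 2.** Let $G$ be finite. For a finite measure $\nu$ on $G$, let $p_\nu$ be the law of $\sum\pm g_i$, where the $g_i$ are the points of a Poisson process of intensity $\nu$ and the signs are fair and independent. Let $\mathcal Q$ be the closure of the set of functions $p_\nu/p_\nu(0)$. Put $F(q)=\log\sum_xq(x)$.

Each $p_\nu$ is symmetric with positive Fourier transform. Hence $\mathcal Q$ is a compact set of symmetric functions with $0\le q\le q(0)=1$. We also need the concave function
$$\Phi(x)=\sqrt{32x}-x/2,\qquad\text{for which}\qquad \Phi(x)\le16,\quad\Phi(x)\le32-x/4 .$$
Theorem 2 rests on

**LEMMA 1.** *Suppose that $G$ and $h$ are finite and $\mu(0)\ge\frac12$. For each integer $T\ge1$ there are numbers $\delta_t(g)\in[0,9]$, $1\le t\le8T$, $g\in G$, with the following property. Given a strictly positive $q\in\mathcal Q$ and numbers $1\le K_1\le\dots\le K_{8T}$, there are $q_0\ge q_1\ge\dots\ge q_{8T}\ge q$ in $\mathcal Q$ such that*
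$$\max\{F(q_0),\log V(T)\}\le F(q)+\sum_g\mu(g)\sum_{t=1}^{8T}\Phi\big(K_t\delta_t(g)[1-q_t(g)]\big)+C\sqrt{K_{8T}T}.\tag{4}$$

Here $\delta_t(g)$ measures how readily the step $g$ is accepted at time $t$. It is essential that it does not depend on $q$ or on the $K_t$. We shall choose the $K_t$ so that each $g$ contributes to (4) only for a short while.

**PROOF OF THEOREM 2.** Every finite subset of $G$ maps injectively into some finite quotient. By Remark 1(a) we may therefore take $G$ finite. Passing to the subgroup generated by the support of $\mu$ makes $h$ finite. Mixing $\mu$ equally with the point mass at $0$ at most doubles $h$, so we may assume $\mu(0)\ge\frac12$. As $V$ is monotone, it is enough to sum over $k\ge k_0$, a large absolute constant.

Fix $k$ and a parameter $\theta\in[1,2]$. Take a positive $q\in\mathcal Q$ with $F(q)\le1$; a small multiple of counting measure provides one. Apply Lemma 1 with $T=2,4,\dots,2^k$ in turn, starting each application from the $q_0$ of the one before. The application with $T=2^j$ will be called *run $j$*. It is *recent* if $2^{k-j}\le k^2$, and *old* otherwise.

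In an old run take $K_t=2^{k-j}2^{k/2}$. For the recent runs, let $J$ be the power of 2 in $[\log k,2\log k)$, and cut the time range of run $k-m$ into $J_m=\max(1,2^{-\lfloor m/2\rfloor}J)$ equal intervals. Their lengths satisfy
$$2^k/k^3\le|I|\le8\cdot2^{-m/2}\,2^k/J.\tag{5}$$
List all these intervals as $I_1,\dots,I_n$, by increasing $m$ and, within a run, by increasing $t$. Then $n\le12\log k$. Put
$$a=8\log k,\qquad\rho=e^{1/30},\qquad v_i=a\rho^i,\qquad K_t=e^{\theta v_i}\ \text{ on } I_i .$$
Note that $v_i\le\frac12\sqrt k$.

For $g\in G$ write $\psi=1-q_t(g)$ and $x=K_t\delta_t(g)\psi$, and let $S_k(g)$ be the sum of $\Phi(x)$ over all times of all runs. Adding the inequalities (4) gives
$$\log V(2^k)\le\sum_g\mu(g)S_k(g)+Ck2^{3k/4}.\tag{6}$$
So it suffices to fix $g$ and to bound $\sum_k2^{-k}(\log k)S_k(g)$ by a function of $\theta$ whose integral over $[1,2]$ is at most $C$.

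We may disregard any pair $(k,\theta)$ with $S_k(g)\le0$. There are at most $2^{k+4}$ times in all, and $\Phi(x)\le32-x/4$. For the remaining pairs, therefore,
$$\sum x\le2^{k+11}.\tag{7}$$
By (5), the mean $\bar x_i$ of $x$ over $I_i$ is then at most $k^4$. Call $I_i$ *active* if $\bar x_i\ge k^{-4}$. We use $\Phi\le16$ on old runs and active intervals, and concavity on the other intervals. This gives
$$2^{-k}(\log k)S_k(g)\le Ck^{-2}\log k+128\sum_{I_i\text{ active}}2^{-m(i)/2},\tag{8}$$
where $I_i$ lies in run $k-m(i)$. Two facts will finish the proof.

(i) *For each $k$, the number of active intervals is bounded by a function of $\theta$ with integral at most $C$.*

Write the mean of $\delta_t(g)$ over $I_i$ as $e^{-o_iv_i}$. The numbers $o_i\in[-1,\infty]$ do not depend on $\theta$. Now $\psi$ is non-decreasing along our list. So if $b\le1$ is its largest value on an active $I_i$, then
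$$e^{(\theta-o_i)v_i}b\ge k^{-4},\qquad e^{(\theta-o_l)v_l}b\le k^4\quad(l>i).$$
With $\beta=\theta-o_i+\rho^{-i}$, these inequalities give $\beta\ge0$ and $\theta-o_l\le\beta/\rho$ for $l>i$.

Let $o_i^*=\min(2,o_i,\dots,o_n)$ and $o^*_{n+1}=2$. Since $\theta\le2$, we have $\theta-o^*_{i+1}\le\beta/\rho$, and hence
$$0\le(1-1/\rho)\beta\le o^*_{i+1}-o^*_i+\rho^{-i}.$$
Thus $I_i$ can be active only when $\theta$ lies in a fixed interval of length at most $C(o^*_{i+1}-o^*_i+\rho^{-i})$. These lengths have sum at most $C$, which proves (i).

(ii) *There is a $k_1\le\infty$, independent of $\theta$, such that no interval is active for $k<k_1$, while for $k\ge k_1$ every active interval has $m(i)\ge k-k_1-90$.*

Let $v^-(k,j)$ and $v^+(k,j)$ be the least and greatest $v_i$ in a recent run $j$. Let $M_j$ be the mean of $\delta_t(g)$ over run $j$; it depends on neither $k$ nor $\theta$. If run $j$ contains an active interval, then $M_j\ge J^{-1}k^{-4}e^{-2v^+(k,j)}$, and so
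$$M_j\ge e^{-3v^+(k,j)}.\tag{9}$$
Let $k_1$ be the least $k\ge k_0$ for which (9) holds for some recent $j$, and let $j_1\le k_1$ be such a $j$. It suffices to show that, for $k\ge k_1+90$, no run $j\ge j_1+90$ contains an active interval.

Let $K^-$ be the least $K_t$ in run $j_1$. Applying (7) to that run, and using the monotonicity of $\psi$, we find that in all runs $j>j_1$
$$\psi\le2^8\,2^{k-j_1}e^{3v^+(k_1,j_1)}/K^-.\tag{10}$$
If run $j_1$ is old, this gives $x\le9\cdot2^8e^{3\sqrt k}2^{-k/2}<k^{-4}$ in every recent run.

Suppose instead that it is recent, and put $v=v^-(k,j_1)$. Each recent run has at least one interval, $a$ and the $J_m$ are non-decreasing in $k$, and $\rho^{90}>20$. Hence $a$, $v^+(k_1,j_1)$, and all $v_i$ belonging to runs $j\ge j_1+90$ are at most $v/20$. In those runs (10) gives
$$x\le\exp\{a+2v_i+3v^+(k_1,j_1)-v\}\le e^{-14a}<k^{-4}.$$
This proves (ii).

By (i) and (ii), the last sum in (8) vanishes for $k<k_1$, and otherwise has a majorant with integral at most $C2^{-(k-k_1)/2}$. Summing over $k$ gives (3). $\square$

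The proof of Lemma 1 uses an inequality which Regev and Stephens-Davidowitz [11] found for Gaussian sums over lattices, and which passes to $\mathcal Q$ by the work of Price [10]. We include a direct proof by duplication of variables, in the manner of Ginibre [5].

**LEMMA 2.** *Every $q\in\mathcal Q$ satisfies $q(x)^2q(g)^2\le q(x+g)q(x-g)$.*

**PROOF.** Take Poisson points of intensity $2\nu$, with sum $\Sigma$. Given the points, let $A$ and $B$ be the sums over two independent uniformly chosen subsets, and let $w$ be their common conditional law. By thinning, $\Sigma-A-B$ and $B-A$ are independent with law $p=p_\nu$. Thus
$$p(x)p(g)=E\sum w(a)w(b),$$
the sum being over $a,b$ with $\Sigma-a-b=x$ and $b-a=g$. In this sum each of $a,b$ determines the other, $\Sigma-2a=x+g$, and $\Sigma-2b=x-g$. The case $g=0$ reads $E\sum_{\Sigma-2a=z}w(a)^2=p(z)p(0)$. Schwarz's inequality now gives $p(x)^2p(g)^2\le p(x+g)p(x-g)p(0)^2$. $\square$

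**PROOF OF LEMMA 1.** For a positive $q\in\mathcal Q$ put $\varphi=-\log q$, $\psi=1-q$, and
$$D(x,g)=\frac{q(x+g)+q(x-g)}{2q(x)}-q(g).$$
Let $y=q(x+g)/q(x)$ and $\zeta=\sqrt y-q(g)/\sqrt y$. Lemma 2 gives $D\ge\zeta^2/2\ge0$. If $y\ge1$, then $\zeta\ge\log y$ and $\zeta\ge\psi(g)$. If $y\le1$, then $\log y+\psi(g)\le y-q(g)\le|\zeta|$. In both cases
$$\varphi(x)-\varphi(x+g)\le\sqrt{8D(x,g)}-\psi(g).\tag{11}$$

Next, convolve $q$ with $p_\nu$, where $\nu$ has mass $s$ at $g$, and divide by the value at $0$. The resulting $q^s$ lies in $\mathcal Q$, and
$$\frac{d}{ds}\log q^s(x)=D(x,g),\qquad\frac d{ds}F(q^s)=\psi(g),\tag{12}$$
with the right sides computed for $q^s$. In particular $q^s\ge q$.

Now run the optimal strategy from a point $X_0$ uniform on $\{h\le T\}$. The drop $\Delta_t=h(X_{t-1})-h(X_t)$ lies in $[0,T]$. By (1) it has conditional mean 1 when $X_{t-1}\neq0$, so $E\Delta_t^2\le T$.

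Let $\gamma(y)=e^{y/4}$ for $y\le0$ and $\gamma(y)=1+y/4$ for $y\ge0$. Define weights, measures $\pi_t$ on $G$, and the numbers $\delta_t(g)$ by
$$U_t=T^{-1}\gamma(8T-t-h(X_t)),\qquad\bar U_t=\min(U_t,1/T),$$
$$\pi_t(x)=E[U_t^2;X_t=x],\qquad\delta_t(g)=E[U_{t-1}^2;\ h(X_{t-1}+g)<h(X_{t-1})].$$
Then $U_0\ge1$ and $U_t\le3$, and $U_t\le T^{-1}e^{-(t-8T)/4}$ for $t\ge8T$. With conditional probability at least $\frac12$ the walk stays put, in which case $U_t\ge e^{-1/4}U_{t-1}$. Hence $\pi_{t-1}\le4\pi_t$.

Set $K_0=1$, and $K_t=K_{8T}$ for $t>8T$. Choose $L\ge8T$ so large that $K_L\pi_L(-\log q)\le1$, and put $q_{L+1}=q$. For $t=L,L-1,\dots,0$, let $q_t$ minimize
$$F(q')+K_t\pi_t(-\log q')$$
over the compact set $\{q'\in\mathcal Q:q'\ge q_{t+1}\}$. Call the minimum $W_t$. Then $W_L\le F(q)+1$ and $W_0\ge F(q_0)$. By Jensen's inequality,
$$W_0\ge\log\big[V(T)\,Eq_0(X_0)\big]-E\log q_0(X_0)\ge\log V(T).$$

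It remains to estimate $W_{t-1}-W_t$. Let $\varphi,\psi,D$ belong to $q_t$. Using $q_t$ as a competitor at time $t-1$ gives
$$W_{t-1}-W_t\le K_t(\pi_{t-1}\varphi-\pi_t\varphi).$$
Minimality at time $t$, together with (12), gives
$$\pi_{t-1}D(\cdot,g)\le4\pi_tD(\cdot,g)\le4\psi(g)/K_t,\qquad g\in G.\tag{13}$$
Since $\gamma^2$ is convex and $\gamma'=\frac14\min(\gamma,1)$,
$$U_t^2\ge w_t:=U_{t-1}^2+\tfrac12U_{t-1}\bar U_{t-1}(\Delta_t-1)\ge\tfrac12U_{t-1}^2 .$$
When $X_{t-1}\ne0$, the conditional mean of $w_t$ is $U_{t-1}^2$. As $\varphi\ge0$ and $\varphi(0)=0$, it follows that
$$\pi_{t-1}\varphi-\pi_t\varphi\le E\big[w_t\{\varphi(X_{t-1})-\varphi(X_t)\}\big].$$
By (11), the right side is at most
$$E\Big[\big(U_{t-1}^2+\tfrac12U_{t-1}\bar U_{t-1}\Delta_t\big)\sqrt{8D(X_{t-1},\xi_t)}-\tfrac12U_{t-1}^2\psi(\xi_t);\ \Delta_t>0\Big].$$
Schwarz's inequality and (13) now yield
$$W_{t-1}-W_t\le\sum_g\mu(g)\Phi\big(K_t\delta_t(g)\psi(g)\big)+\big(8K_tE[\bar U_{t-1}^2\Delta_t^2]\big)^{1/2}.$$
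Sum over $t$. The last terms add up to at most $C\sqrt{K_{8T}T}$, because $\sum_t\sup\bar U_t\le C$. The terms $\Phi$ with $t>8T$ add up to at most $C\sqrt{K_{8T}}$, because $\delta_t(g)$ decays geometrically. This is (4). $\square$

We turn to the construction of fast walks, beginning with finite groups.

**DEFINITION 3.** For a finite abelian group $G$, let $\tau(G)=\inf_\mu\max_xh_\mu(x)$. The *rank* of $G$ is its least number of generators.

**THEOREM 3.** *If $G$ is abelian, of order $N\ge16$ and rank $r$, then*
$$C^{-1}\le\frac{\tau(G)}{\log N\,\log\log\log N+r\log r}\le C.\tag{14}$$
*Moreover $\tau(G)\ge(1-o(1))\,r\log r$ as $r\to\infty$, uniformly in $G$.*

The upper bound will come from

**LEMMA 3.** *Let $R\ge2$ be even and $m\ge2^{10R2^R}$. Suppose that the finite abelian group $G$ has elements $g_1,\dots,g_m$ such that each $x\in G$ equals $\sum c_ig_i$ for some integers $0\le c_i<2^{2^R}$. Then $\tau(G)\le Cm\log m$.*

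**PROOF OF THEOREM 3.** We may assume that $n=\log_2N$ is large. Let $R$ be the largest even integer with $10R2^R\le\frac12\log_2n$, so that $2^R$ is of order $\log n/\log\log n$. Write $G$ as a product of $r$ cyclic groups, and expand each coordinate in base $2^{2^R}$. Lemma 3 applies with $m=r+\lceil n/2^R\rceil\ge\sqrt n$, and $m\log m\le C(r\log r+n\log\log n)$.

Theorem 2 gives $\log V(T)\le CT/\log\log T$ for large $T$. Hence $\tau(G)\ge C^{-1}n\log\log n$, and only the last assertion remains.

Some quotient of $G$ is a vector space $\mathbb F_p^r$, and we may work there, with $h$ finite. Fix $0<\varepsilon<1$ and let $\lambda=1/((1-\varepsilon)r)$. As in the principal partition of a matroid, choose a subspace $W_0$ maximizing $\mu(W_0)-\lambda\dim W_0$. Then $\dim W_0\le1/\lambda$. Pass to the quotient by $W_0$. It has at least $2^{\varepsilon r}$ elements, and each of its subspaces satisfies $\mu(W\setminus\{0\})\le\lambda\dim W$.

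Let $X$ have any law $\pi$ on this quotient, with entropy $H(\pi)$. Let $c(g)$ be the conditional entropy of $X$ given its class modulo $\mathbb F_pg$. Choose a basis $b_1,b_2,\dots$, each $b_i$ maximizing $c$ outside the span of its predecessors. For $s\ge0$, the set $\{c>s\}$ omits $0$ and lies in the span of those $b_i$ with $c(b_i)>s$. Integrating over $s$, we get
$$\sum_g\mu(g)\sum_x\pi(x)\log^+\frac{\pi(x+g)}{\pi(x)}\le\sum_g\mu(g)c(g)\le\lambda\sum_ic(b_i)\le\lambda H(\pi).\tag{15}$$
The last step is Han's inequality, which follows from the chain rule.

We now use a moving exponent, as in Gross [6]. For $t\ge1$ let
$$u=(t-h)^+,\qquad\beta=4\varepsilon^{-1}(\log r)\,e^{(1+\varepsilon)\lambda(t-1)},\qquad\Psi(t)=\beta^{-1}\log\sum_xu(x)^\beta,$$
and let $\pi$ be proportional to $u^\beta$. Then $\Psi(1)=0$ and
$$\Psi'(t)=\sum_{u(x)>0}\pi(x)/u(x)-(1+\varepsilon)\lambda H(\pi)/\beta .$$
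The term $x=0$ is at most $1/t$. For the other terms, (1) says that
$$1/u(x)=\sum_g\mu(g)(y^{1/\beta}-1)^+,\qquad y=\pi(x+g)/\pi(x).$$
Treating $y\le r^4$ and $y>r^4$ separately, we have $(y^{1/\beta}-1)^+\le(1+\varepsilon)\beta^{-1}\log^+y+y/r^2$. Thus (15) gives $\Psi'\le1/t+r^{-2}$, and so
$$(t-\max h)\,2^{\varepsilon r/\beta}\le te^{t/r^2}.$$
Take $t$ with $\beta=r/\log r$. Then $\max h\ge(1-o(1))t$ and $t\sim\frac{1-\varepsilon}{1+\varepsilon}r\log r$. Finally let $\varepsilon\to0$. $\square$

Next we build the walk for Lemma 3. The plan is to write $x$ as a sum of many rare steps with small coefficients. When a needed step fails to appear, a related step is accepted, and the discrepancy is handed to another family of steps. The use of sign matrices to pack many digits into few coordinates comes from coin weighing [4].

Let $S=3R-2$, $b_\ell=2^\ell+4$, $L_\ell=2^{b_\ell}$, and $\Gamma=(\mathbb Z/2^{R+1})\times\{0,1\}^{b_R}$. Since $R|\Gamma|^S\le2^{10R2^R}\le m$, there is a set $\Omega=\Omega_0\times\Gamma^S$ with $m\le R|\Omega|\le2m$.

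For each *layer* $s=0,\dots,S$ and each $\omega\in\Omega$, take a copy $(s,\omega)$ of the complete binary tree, with leaves at level $0$ and root at level $R$. Give the non-root positions of this tree distinct numbers $\iota\in\mathbb Z/2^{R+1}$. The *index* of a vertex is its layer minus its level. A vertex is *live* if its index is even.

Consecutive layers are joined by signed *links*. Let $1\le s\le S$, let $c$ be a live non-root vertex at level $\ell-1$ of the tree $(s-1,\omega)$, and write $\omega_s=(\alpha,\zeta)$. The links from $c$ end at the position of its parent, in trees $(s,\omega')$. Here $\omega'$ agrees with $\omega$ except that $\omega'_s=(\alpha+\iota(c),\zeta')$, and $\zeta'$ is as follows.

- A left child has one link, with $\zeta'=\zeta$ and sign $+1$.
- A right child has $L_\ell$ links, one for each $\zeta'$ that agrees with $\zeta$ beyond the first $b_\ell$ bits. The sign is $(-1)^{\sum_{i\le b_\ell}\zeta_i\zeta_i'}$.

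Let $B(c,z)$ be the sign of the link from $c$ to $z$, or $0$ if there is none. Links preserve the index, and a vertex at level $\ell$ receives at most $1+L_\ell$ of them. Distinct links entering one tree of layer $s$ come from trees with distinct coordinates $\omega_s$.

Attach an element $[z]\in G$ to each vertex. The $R|\Omega|$ roots with index in $\mathcal I=\{0,2,\dots,2R-2\}$ are the *output roots*. To $m$ of them attach $\sigma_1g_1,\dots,\sigma_mg_m$, where the $\sigma_i$ are independent fair signs. Attach $0$ to every other root, and descend through the levels by the rule
$$[c]=[\text{parent of }c]+\sum_zB(c,z)[z].\tag{16}$$

**LEMMA 4.** *For each $x\in G$ there are random integers $a(z)$, indexed by the leaves, such that $x=\sum a(z)[z]$ and, for every set $A$ of leaves,*
$$E\prod_{z\in A}e^{|a(z)|}\le e^{129|A|}.\tag{17}$$
*The expectation includes the signs $\sigma_i$.*

**PROOF.** For an integer function $y$ on all vertices, put
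$$u(z)=y(z)-\sum_{c\text{ child of }z}y(c),\qquad a(z)=u(z)-\sum_cB(c,z)y(c).$$
By (16), $\sum_za(z)[z]=\sum_{\text{roots}}y(z)[z]$. Give $y$ the value $\sigma_ic_i$ at the root carrying $\sigma_ig_i$, and $0$ at the remaining output roots. The sum is then $x$. We must define $y$ elsewhere so that $a$ vanishes off the leaves, and we do so by decreasing index.

For an index outside $\mathcal I$, solve $a(z)=0$ for $y(z)$, by increasing level. Thus $y=0$ at indices above $2R-2$, and at an odd index $y$ is the sum of its values at the children.

For an index in $\mathcal I$, go downward from the roots. Suppose that $y$, and hence $u$, is known at level $\ell\ge1$. The equations $a=0$ at that level read
$$u=Py_{\rm left}+Hy_{\rm right},$$
where $y_{\rm left}$ and $y_{\rm right}$ list the unknown values at the left and right children of level $\ell-1$ having this index. Here $P$ is a permutation matrix, and $H$ is a square matrix made of Hadamard blocks, so that $HH^{\mathsf T}=L_\ell I$. Round each coordinate of $H^{-1}u$ up or down at random, without bias, and call the result $y_{\rm right}=H^{-1}u+\epsilon$. Then $y_{\rm left}=-P^{-1}H\epsilon$ is an integer vector, and the equations hold.

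For a random vector $Z$, let $\|Z\|$ be the least $s$ such that $Ee^{\langle w,Z\rangle}\le e^{s^2\langle w,w\rangle/2}$ for all $w$. This satisfies the triangle inequality, by Hölder's inequality. A linear map multiplies it by at most its Euclidean operator norm. By Hoeffding's lemma, applied conditionally, any vector of our rounding errors has norm at most $\frac12$.

Let $y_\ell$ and $u_\ell$ collect the values at level $\ell$ over all indices in $\mathcal I$. They are linear in $y_R$ and the rounding errors, so $\kappa=\max_\ell\|y_\ell\|/L_\ell$ is finite. Also $\|y_R\|\le2^{2^R}=L_R/16$.

Each entry of $y_\ell-u_\ell$ is zero or the sum of four entries of $y_{\ell-2}$, and these quadruples are disjoint. Hence $\|u_\ell\|\le2\kappa L_\ell$. Since $\sqrt{L_\ell}=L_{\ell-1}/4$,
$$\|y_{\ell-1}\|\le\|u_\ell\|/\sqrt{L_\ell}+\sqrt{L_\ell}\le(2\kappa+1)L_{\ell-1}/4 .$$
It follows that $\kappa\le\frac12$ and $\|y_0\|\le16$. The only nonzero values of $a$ are entries of $y_0$. Summing over the $2^{|A|}$ choices of signs bounds the left side of (17) by $(2e^{128})^{|A|}$. $\square$

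The walk $\mu_\sigma$ is defined as follows. With probability $\frac12$ each, choose a uniform leaf or a uniform output root $z$. Then propose $\pm[z]$, with a fair sign. Since the controller may randomize, we can suppose that the label $(z,\pm)$ is visible.

The controller keeps signed *tokens* on live vertices. A token of sign $\varepsilon$ at $z$ stands for a summand $\varepsilon[z]$ of the current position. If $z,z'$ lie in one tree, then (16), summed along the path between them, writes $[z]-[z']$ as a signed sum over the links leaving that path, each used at most once. To *hand on* $\varepsilon([z]-[z'])$ means to place the corresponding tokens in the next layer.

A *station* is a live vertex or a root. Its *grade* is its level if it is live, and $R+1$ otherwise.

**ALGORITHM.** Place $|a(z)|$ tokens, with the sign of $a(z)$, at each leaf $z$. Divide time into rounds $0,1,\dots,5R-3$, whose lengths are independent and Poisson, with mean 2600 times the number of leaves. A station $w$ of grade $k$ in layer $s$ acts in round $(k+3s)/2$, on the tokens that are in its subtree when that round begins.

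*If $w$ is not a root:* Suppose that $(z',-\varepsilon)$ is proposed, with $z'$ a leaf of the subtree, and that one of those tokens with sign $\varepsilon$ remains, say at $z$. Accept the step, remove the token, and hand on $\varepsilon([z]-[z'])$.

*If $w$ is a root:* Remove all those tokens. For a token of sign $\varepsilon$ at $z$, hand on $\varepsilon([z]-[w])$ and set aside the summand $\varepsilon[w]$.

Reject all other steps during the rounds. After the last round, cancel the summands set aside at output roots by waiting for the opposite labels.

The position is always the sum of the tokens and the summands set aside. Each layer finishes before the roots of the next layer act, and the last layer hands on nothing. So the algorithm ends at $0$.

**PROOF OF LEMMA 3.** There are at most $6m2^R$ leaves, so the rounds take expected time at most $CmR2^R\le Cm\log m$. For a station $w$, let $N(w)$ be the number of tokens removed by $w$ or by stations above it in its tree. We claim that
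$$Ee^{N(w)}\le e\quad\text{for every root }w.\tag{18}$$

Granting this, the largest number $M$ of summands set aside at an output root has mean at most $\log(2em)$. There are at most $4m$ root labels, each of probability at least $1/(8m)$. By a Chernoff bound, the expected time to see each of them $M$ times is at most $Cm(M+\log m)$.

Thus the mean over $\sigma$ of $h_{\mu_\sigma}(x)$ is at most $Cm\log m$ for every $x$. For some $\sigma$, the average of $h_{\mu_\sigma}$ over $G$ obeys the same bound. Averaging $h(x)\le h(y)+h(x-y)$ over $y$ then proves the lemma.

We now prove (18). For a non-root station $c$ of grade $k$, count the positive and the negative labels proposed from the leaves of its subtree during its round. Let $P(c)$ be the smaller count. Each count is Poisson with mean $650\cdot2^k$, so
$$Ee^{-P(c)}\le2\exp(-325\cdot2^k).$$
The $P(c)$ are independent of each other and of $a$.

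The $a(z)$ are dependent, and we handle this by the following device. Call $e^{|a(z)|}$ and $e^{-P(c)}$ the *basic variables*, with *nominal values* $e^{129}$ and $Ee^{-P(c)}$. Say that a random variable $Z$ has *size at most $b$* if $e^Z$ is bounded by a fixed polynomial in the basic variables which has nonnegative coefficients, has degree at most one in each variable, and is at most $e^b$ at the nominal values. By (17), this implies $Ee^Z\le e^b$. Sizes add when the polynomials involve disjoint sets of variables.

Put $\eta_k=\exp(-8\cdot2^k)$ and $B_k=2^{k+1}(1+L_k)$. Then $18B_k\eta_k\le1$, and at most $B_k$ links enter the subtree of a station of grade $k$. We prove the following statement, which contains (18), by induction on $s$.

*If $w$ is a station of grade $k\ge2$ in the tree $(s,\omega)$, then $N(w)$ has size at most $\eta_k$. The polynomial involves only trees $(s',\omega')$ with $s'\le s$ and $\omega'_i=\omega_i$ for all $i>s$.*

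Consider a tree of layer $s$. The trees at the origins of its incoming links have distinct $s$th coordinates. By the induction hypothesis their polynomials involve disjoint sets of variables, none from layer $s$. This justifies each addition of sizes below. For $s=0$ there are no incoming links.

Let $\mathrm{In}(z)$ be the number of tokens ever placed at $z$. At a leaf it has size at most 129. A link into level $\ell\ge1$ is used only by removals at stations strictly above its origin, and the lowest of these has grade $\ell+1$. So at level $\ell\ge1$, $\mathrm{In}(z)$ has size at most $B_\ell\eta_{\ell+1}\le1$.

Let $c$ be a non-root station of grade $k$, and let $\mathrm{Tot}(c)$ count the tokens ever placed in its subtree. This has size at most $258\cdot2^k$. Let $\mathrm{Late}(c)$ count those placed during or after the round of $c$. They come from stations of layer $s-1$ with grade at least $k+3$. Bound the contribution of each link by $N(w')$, where $w'$ is the station of grade $k+3$ above its origin, or by $0$ if there is none. This shows that $\mathrm{Late}(c)$ has size at most $B_k\eta_{k+3}$.

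Let $\mathrm{Up}(c)$ count the tokens of this subtree that are removed by stations strictly above $c$. In its round, $c$ removes either all the tokens initially present or at least $P(c)$ of them. Therefore
$$e^{\mathrm{Up}(c)}\le e^{\mathrm{Tot}(c)}e^{-P(c)}+e^{\mathrm{Late}(c)}.$$
At the nominal values, the polynomial for the first term is at most $2\exp(-67\cdot2^k)\le\eta_{k+3}$. So $\mathrm{Up}(c)$ has size at most $2B_k\eta_{k+3}$.

Finally,
$$N(w)\le\sum_{w'}\mathrm{In}(w')+\sum_c\mathrm{Up}(c).$$
Here $w'$ runs over $w$ and the stations above it, and $c$ runs over the other stations whose next station upward is some $w'$. There are at most four such $c$ for each $w'$. Their subtrees are disjoint and contain no $w'$. Hence $N(w)$ has size at most
$$\sum_{j\ge k}(B_j+8B_{j-2})\eta_{j+1}\le\sum_{j\ge k}9B_j\eta_j^2\le\tfrac12\sum_{j\ge k}\eta_j\le\eta_k .$$
This completes the induction. $\square$

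**PROOF OF THEOREM 1.** Suppose that for some walk, some $\varepsilon>0$ and all large $u$, at least $e^{\varepsilon u}$ points with $0<|x|\le e^u$ satisfy $h(x)\le f(\log|x|)$. Then $\log V(f(u))\ge\varepsilon u$. By (3), $\log V(T)=o(T)$, so $f(u)\ge u$ for large $u$.

Among these large $u$, the ones with $2^{k-1}<f(u)\le2^k$ are at most $\varepsilon^{-1}\log V(2^k)$. On them the integrand in (2) is at most $2^{1-k}\log k$. Thus (3) implies (2). This proves necessity and the last assertion.

For the converse, let $k$ be large and $K=\lceil\exp 2^k\rceil+1$. Theorem 3 gives a walk on $(\mathbb Z/K)^d$ with $\max h\le C_d2^k\log k$, where $C_d$ denotes constants depending only on $d$. Lift its steps to a law $\mu_k'$ on $\{0,\dots,K-1\}^d$. Let $\mu_k''$ be uniform on $-Ke_1,\dots,-Ke_d$, where the $e_i$ are the unit vectors.

From any $x$ with $|x|<K$, steps from $\mu'_k$ lead in a time $T$, of mean at most $C_d2^k\log k$, to a point $Ky$ with $0\le y_i\le T+1$. Steps from $\mu_k''$ then lead to $0$ in conditional mean time at most $d^2(T+1)$. So the value of $\frac12(\mu_k'+\mu_k'')$ is at most $C_d2^k\log k$ whenever $\log|x|\le2^k$.

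Give this law the weight $w_k=C_d2^k(\log k)/f(2^{k-1})$. By (2), $\sum w_k<\infty$. After discarding finitely many $k$, we can complete the mixture to a probability distribution $\mu$. By Remark 1(b),
$$h_\mu(x)\le f(2^{k-1})\le f(\log|x|)\qquad\text{when }2^{k-1}<\log|x|\le2^k.\qquad\square$$

**EXAMPLE 1.** Let $\beta$ be real. There is a random walk on $\mathbb Z^d$ with
$$h(x)=O\big(\log|x|\;\log\log|x|\;(\log\log\log|x|)^\beta\big)$$
if and only if $\beta>2$.

**PROOF.** Apply Theorem 1 to functions that equal a constant multiple of $u\log u\,(\log\log u)^\beta$ for large $u$. $\square$

**EXAMPLE 2.** For fixed $k\ge2$, $\tau((\mathbb Z/k)^r)\sim r\log r$ as $r\to\infty$. The uniform law on the $r$ unit vectors is asymptotically optimal among all step distributions.

**PROOF.** For that law it suffices to see each unit vector $k-1$ times. This takes mean time $(1+o(1))r\log r$, by Newman and Shepp [9]. The matching lower bound is in Theorem 3. $\square$

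**EXAMPLE 3.** Join each site $z\in\mathbb Z^d$ to its $2d$ neighbors, and add a directed edge to $z+\xi_z$, where the $\xi_z$ are independent with a common law $\nu$. A decentralized algorithm, in the sense of Kleinberg [8], moves a message along one edge per unit time. It knows $\nu$ and the target, and it learns $\xi_z$ only when the message visits $z$. Let $f$ be as in Theorem 1. Then (2) is necessary and sufficient for the existence of a law $\nu$ and an algorithm whose mean delivery time from $x$ to $0$ is at most $f(\log|x|)$ for all large $|x|$.

**PROOF.** Let $h$ be the value of the walk that gives weight $1/(2d+1)$ to $\nu$ and to each $\pm e_i$. Let $M_t$ be the least value of $h$ over $x$ and the endpoints of all edges leaving sites occupied before time $t$. Then $M_0=h(x)$, and $M_t=0$ at delivery.

If the message is at $z\neq0$ at time $t$, then $M_t\le h(z)$. A repeated visit leaves $M_t$ unchanged. At a first visit $\xi_z$ is fresh, so by (1) the expected decrease of $M_t$ is at most
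$$\sum_{i,\pm}[h(z)-h(z\pm e_i)]^++E[h(z)-h(z+\xi_z)]^+=2d+1 .$$
Hence the mean delivery time is at least $h(x)/(2d+1)$, and necessity follows from Theorem 1.

For sufficiency, use the mixture from the proof of Theorem 1, with a larger $C_d$. Replace each step $g$ of $\mu_k'$ by $2(g+e_1)$, and each step $g$ of $\mu''_k$ by $2(g-e_1)$. In at most $d$ moves, bring the message to a site $2X_0$ with $|X_0|\le|x|$. Then imitate the two phases of that proof, measuring time from the start of each phase.

In the first phase keep the message at $2(X_t+te_1)$. An accepted step follows the long edge, and a rejected step is two moves along $e_1$. In the second phase keep it at $2(X_t-te_1)+e_1$, in the same way.

The first coordinate of these sites is even and strictly increasing in the first phase, and odd and strictly decreasing in the second. So no long edge is consulted twice, and the proposals are independent with law $\nu$. If the phases last $T_1$ and $T_2$ steps, the transfer between them and the final approach to $0$ take $2T_1+1$ and $2T_2+1$ lattice moves. The delivery time is therefore at most $4(T_1+T_2)+d+2$, and its mean is at most $f(\log|x|)$ for large $|x|$. $\square$
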